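# Sharp Regret Thresholds in Coordination Games on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a coordination game on a weighted directed graph, each player picks a colour from its own list and earns the weight of the edges coming from players of that colour. Such a game may have no pure Nash equilibrium. We determine, for games without bonuses, how close to one it is always possible to get.

On every graph, a linear time algorithm finds a joint strategy in which no player can gain more than a third of its incoming weight. On unweighted graphs of indegree at most $d$ this gain is at most $\lfloor d/3\rfloor$. We prove that this bound is exact for every $d$, even with three colours and all indegrees equal to $d$. For each fixed $d\ge3$ it is NP-hard to distinguish the games that have a strong equilibrium from those in which the bound cannot be beaten.

For local search the threshold is one half. From any joint strategy, polynomially many suitably chosen improvement steps lead to one in which no player can gain more than half of its incoming weight. The analogous statement holds for coalitions, and in both cases the constant is optimal.

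## 1 Introduction

A pure Nash equilibrium is a convincing prediction when it exists and the players can find it. The usual model of their search is an improvement path, along which one player at a time moves to a better strategy. In potential games all such paths are finite [10]. In weakly acyclic games a finite one starts at every joint strategy [14]. When a game has no equilibrium, it is natural to ask how small the largest incentive to deviate can be made, and how small the players can make it by their own moves. A player's largest possible gain from deviating is called its *regret*.

We answer both questions for coordination games on directed graphs. The players are the nodes, each node has its own set of colours, and a node is paid for each incoming edge whose source picks the same colour. On undirected graphs these are potential games [3]. On directed graphs an equilibrium may not exist, and deciding whether it does is NP-complete [4].

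Simon and Wojtczak [12] constructed short improvement paths for simple cycles, chains of cycles and partition-cycles. They showed that slightly larger classes contain games with no equilibrium. They also conjectured that indegree at most two is enough for coalitional local search to succeed on unweighted graphs. This suggests measuring the instability of a game against the indegree, or the incoming weight, and placing no other restriction on the graph.

**Related work.** Apt, Simon and Wojtczak [5] sharpen several results of [4, 12]. Their positive results concern acyclic graphs, cycles, open chains of cycles and games with two colours. Multiplicative approximations of equilibria were studied by Rahn and Schäfer [11] on undirected graphs, and by Anshelevich and Sekar [2] in an asymmetric model with a common strategy set. In our setting no multiplicative guarantee is possible (Example 1). Tight additive bounds are known for computing *mixed* equilibria of two-action graphical games [7].

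The closest general result on pure additive approximations is that of Azrieli and Shmaya [6] on Lipschitz games; see [8] for its computational side. For unweighted graphs with $n$ nodes, indegree $d$ and a fixed number of colours, their argument gives regret $O(\sqrt{d\log n})$. One might therefore expect the regret to be $o(d)$ whenever each player has many equally important neighbours. We show that this is false.

| Setting | Guarantee | Optimality |
|---|---|---|
| existence, weighted graphs | $W_i/3$ [Thm. 3] | Ex. 1, Cor. 12 |
| existence, unweighted graphs of indegree at most $d$ | $\lfloor d/3\rfloor$ [Cor. 4] | for every $d$ [Thms. 6, 11] |
| unilateral local search from any start | $W_i/2$ [Thm. 13] | Thm. 14 |
| coalitional local search from any start | $W_i/2$, against coalitions [Thm. 13] | Thm. 14 |

*Table 1: Bounds on the gain from deviating in games without bonuses. Here $W_i$ is the total weight entering node $i$. In the last two rows, optimality refers to the constant $1/2$.*

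**Our contributions.** Table 1 lists the results. The upper bounds hold for all graphs and any number of colours. The main construction is the matching lower bound for unweighted graphs. It yields a complete dichotomy: for fixed integers $d$ and $k$, a joint strategy with all regrets at most $k$ always exists if $k\ge\lfloor d/3\rfloor$, and its existence is NP-complete to decide otherwise. The smallest three-colour games attaining the bound have $2^{\Theta(d)}$ nodes. The example showing that $1/2$ is optimal has indegree two, so it also refutes the conjecture of [12].

We build on several earlier ideas. Three colours are used to negate a signal as in the example of [4]. Our lower bound is inspired by Thomassen's digraphs of large outdegree with no even cycle [13]. It uses the decision tree formulas that are unsatisfiable with just one more clause than variables (cf. [1]). Our local search treats the colours one after another, as is done for two colours in [4, 5].

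**Potential applications.** Colours may stand for service providers or technical standards, and regret is then the smallest switching cost that keeps a player in place. A switching cost of a third of each player's incoming weight suffices if a planner may choose the joint strategy. Half suffices if the planner may only schedule voluntary moves from an inherited one.

**Structure of the paper.** Sections 2 and 3 fix the terminology. Section 4 proves the existence theorem, and Section 5 proves its optimality on unweighted graphs. Section 6 deals with local search.

## 2 Preliminaries

Consider a finite strategic game with players $1,\dots,n$, strategy sets $S_i$ and payoff functions $p_i$. A ***joint strategy*** $s$ specifies a strategy $s_i\in S_i$ for each player. The ***regret*** of $i$ in $s$ is
$$\max_{x\in S_i}p_i(x,s_{-i})-p_i(s).$$
So $s$ is a ***Nash equilibrium*** exactly when all regrets are zero.

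A joint strategy $s'\ne s$ is a ***deviation*** from $s$ by the ***coalition*** $K=\{i\mid s'_i\ne s_i\}$. The ***gain*** of $i\in K$ is $p_i(s')-p_i(s)$. The deviation is ***profitable*** if all these gains are positive. A ***strong equilibrium*** admits no profitable deviation.

A ***c-improvement path*** is a maximal sequence of joint strategies, each a profitable deviation from the previous one. An ***improvement path*** is defined in the same way using only deviations by single players. A game is ***weakly acyclic***, respectively ***c-weakly acyclic***, if a finite improvement path, respectively c-improvement path, starts at every joint strategy.

## 3 Coordination games on directed graphs

Let $G=(V,E)$ be a directed graph on $n$ nodes, with no loops or parallel edges, and with non-negative edge weights. It is ***unweighted*** if all weights are 1. We call $j$ a ***neighbour*** of $i$ if $j\to i$ is an edge. For $X\subseteq V$, let $w_i(X)$ be the total weight of the edges from $X$ to $i$, and put $W_i=w_i(V)$.

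Each node $i$ has a finite non-empty set $C(i)$ of available ***colours***, which are its strategies. Writing $V_x(s)=\{j\mid s_j=x\}$, the payoffs of the ***coordination game*** are
$$p_i(s)=w_i(V_{s_i}(s)).$$

Payoffs lie between 0 and $W_i$, so we measure gains relative to $W_i$. A joint strategy is an ***$(\varepsilon,k)$-equilibrium*** if no coalition of at most $k$ nodes has a deviation in which every member $i$ gains more than $\varepsilon W_i$. For $k=1$ we speak of an ***$\varepsilon$-Nash equilibrium***, and for $k=n$ of an ***$\varepsilon$-strong equilibrium***.

The model of [12] also allows a bonus $\beta(i,x)\ge 0$ for picking colour $x$. Our games have no bonuses. Since a bonus acts as an edge from a node whose only colour is $x$, Theorems 3 and 13 extend to games with bonuses if $\sum_x\beta(i,x)$ is added to $W_i$.

**Example 1** ([12]). Take the cycle $1\to2\to3\to1$ with edges of weight 2, and let $C(1)=\{a,b\}$, $C(2)=\{a,c\}$ and $C(3)=\{b,c\}$. Give nodes 1, 2 and 3 one further edge each, of weight 1, from a node whose only colour is $a$, $c$ and $b$, respectively.

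If node 1 picks $a$, the successive best responses of nodes 2, 3 and 1 are $a,b,b$. If it picks $b$, they are $c,c,a$. Hence some node always has regret at least 1, and there is no $\varepsilon$-Nash equilibrium for $\varepsilon<1/3$.

If the cycle edges have weight $w>2$ instead, some node can always raise its payoff from 0 to 1 or from 1 to $w$. So no multiplicative approximation factor works for all games. ∎

It suffices to consider coalitions that move to a single colour.

**Lemma 2.** *Let $s'$ be a deviation from $s$ by $K$, and let $K_x=\{i\in K\mid s'_i=x\}$ be non-empty. If $K_x$ alone switches to $x$, then each of its members gains at least as much as in $s'$.*

*Proof.* After the switch, the set of nodes of colour $x$ is $K_x\cup V_x(s)$, which contains $V_x(s')$. ∎

## 4 Arbitrary weighted graphs

We first show that no game is further from having an equilibrium than Example 1.

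**Theorem 3.** *Every coordination game has a $\frac13$-Nash equilibrium. One can be found with $O(|E|+\sum_i|C(i)|)$ arithmetic operations.*

*Proof.* Order the colours arbitrarily. Start with all nodes uncoloured, and run one stage for each colour in increasing order. Stage $x$ has two steps.

1. Give colour $x$ to every uncoloured node whose largest available colour is $x$.
2. While some uncoloured node $i$ has $x\in C(i)$ and receives weight more than $W_i/3$ from the nodes already coloured $x$, give it colour $x$.

Every node is coloured exactly once. Let $s$ be the result, and note that $V_x(s)$ is settled at the end of stage $x$.

Suppose $i$ was coloured in step 2. Then $p_i(s)>W_i/3$, so any other colour would earn it less than $2W_i/3$. Its regret is less than $W_i/3$.

Suppose $i$ was coloured in step 1 of stage $x$. Every other $y\in C(i)$ is smaller than $x$, so $i$ was still uncoloured when stage $y$ ended. Hence $w_i(V_y(s))\le W_i/3$, and the regret of $i$ is at most $W_i/3$.

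To implement stage $x$, keep a counter of the weight received by each node that has $x$ available. When a node is coloured, update the counters along its outgoing edges, and queue the nodes that pass their thresholds. Each edge is processed once in the whole run. ∎

In an unweighted graph regrets are integers, and $W_i$ is the indegree of $i$.

**Corollary 4.** *Every coordination game on an unweighted graph has a joint strategy in which each node of indegree $d$ has regret at most $\lfloor d/3\rfloor$. In particular, it has a Nash equilibrium if all indegrees are at most two.*

## 5 Unweighted graphs of given indegree

Large regret is much harder to enforce without weights. The obvious way of removing them fails.

**Example 5.** In Example 1, replace each node of the cycle by $2r$ copies and each other node by $r$ copies. Replace each edge by all unweighted edges between the corresponding groups. The copies of cycle nodes have indegree $3r$. If each of their three groups splits evenly between its two colours, then both colours earn each member exactly $r$. This is a Nash equilibrium. ∎

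Nevertheless, Corollary 4 is exact for every indegree. For $d\le2$ there is nothing to prove.

**Theorem 6.** *For every $d\ge3$ there is a coordination game on an unweighted graph in which every joint strategy has a node of regret at least $\lfloor d/3\rfloor$. The game has three colours, at most two colours per node, all indegrees equal to $d$, and $2^{O(d)}$ nodes.*

The idea is to use many overlapping groups, one for each node of a tree. Whatever colours are picked, some node will find its own group unanimous, and in the colour that makes it want to move.

Fix $r=\lfloor d/3\rfloor$ and the colours $a,b,c$. Call a joint strategy ***stable*** if every regret is less than $r$. For each colour $x$, let $Q_x$ be a set of $r$ nodes whose only colour is $x$.

**Gates.** Let $x\ne y$ be colours, and let $B$ be a set of $2r$ nodes, none of which has $y$ available. An ***$(x,y)$-gate on $B$*** is a node with colours $\{x,y\}$ and neighbours $B\cup Q_y$.

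**Lemma 7.** *In a stable joint strategy, an $(x,y)$-gate on $B$ picks $x$ if all nodes of $B$ pick $x$, and picks $y$ if none of them does.*

*Proof.* Colour $y$ always earns exactly $r$. Colour $x$ earns $2r$ in the first case and 0 in the second. ∎

**Inverters.** Fix a set $Z$ of $r$ nodes, none of which has $b$ available. It will act as a switch. Let $B$ be a set of $2r$ nodes and let $v\notin B$ be a further node, all with colours $\{a,b\}$. An ***inverter from $B$ to $v$*** consists of:

- a set $B'$ of $2r$ new $(a,c)$-gates on $B$;
- a set $B''$ of $2r$ new $(c,b)$-gates on $B'$;
- edges from all of $B''\cup Z$ to $v$, which has no other neighbours.

**Lemma 8.** *Consider a stable joint strategy in which all of $Z$ picks $a$. If all of $B$ picks the same colour, then $v$ picks the other colour of $\{a,b\}$.*

*Proof.* Colour $a$ earns $v$ exactly $r$. If $B$ picks $a$, then by Lemma 7 the set $B'$ picks $a$ and $B''$ picks $b$. So $b$ earns $v$ a payoff of $2r$, and $v$ picks $b$. If $B$ picks $b$, then both $B'$ and $B''$ pick $c$. So $b$ earns $v$ nothing, and $v$ picks $a$. ∎

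**The gadget $T(Z)$.** Put $h=4r$. The ***core nodes*** are the words over $\{a,b\}$ of length less than $h$, including the empty word, and one extra node $\star$. They all have colours $\{a,b\}$.

Each word $t=t_1\cdots t_h$ of length $h$ ***predicts*** the colours of $h+1$ core nodes. It predicts $a$ for $\star$, and $t_{m+1}$ for its prefix $t_1\cdots t_m$, where $0\le m<h$.

One of these nodes is the ***owner*** $o(t)$. The owner of $a^h$ is $\star$. Any other word of length $h$ has the form $u\,b\,a^m$ for a unique word $u$ and $m\ge0$, and its owner is $u$. Every core node owns exactly one word.

At least $4r-1$ proper prefixes of $t$ are different from $o(t)$. Among them choose a set $B_t$ of $2r$ nodes for which $t$ predicts the same colour. The edges entering $o(t)$ are defined as follows.

- If $t$ predicts the same colour for $o(t)$ as for $B_t$, add an inverter from $B_t$ to $o(t)$.
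- Otherwise, let $B_t$ be the set of neighbours of $o(t)$.

The gadget $T(Z)$ consists of the core nodes and the gates of these inverters. It has at most $(4r+1)2^{4r}$ nodes, each of indegree at most $3r$.

**Lemma 9.** *In any game containing $T(Z)$ the following hold.*

*(i) No joint strategy in which all of $Z$ picks $a$ is stable.*

*(ii) Suppose that in $s$ no node of $Z$ picks $a$, all core nodes pick $b$, and all gates of $T(Z)$ pick $c$. Then a coalition that deviates profitably from $s$ and avoids $Z$ also avoids $T(Z)$.*

*Proof.* (i) Suppose $s$ is stable and all of $Z$ picks $a$. We claim that for each word $t$ of length $h$:

$(*)$ the restriction of $s$ to $B_t\cup\{o(t)\}$ is neither the prediction of $t$ nor that prediction with $a$ and $b$ exchanged.

In both of these patterns $B_t$ is unanimous. If $o(t)$ has an inverter, both patterns give $o(t)$ the colour of $B_t$, contrary to Lemma 8. Otherwise both give $o(t)$ the colour opposite to that of its $2r$ neighbours, so its regret is $2r$. This proves $(*)$.

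Let $f$ be the restriction of $s$ to the core nodes, with $a$ and $b$ exchanged if necessary so that $f(\star)=a$. Define a word $t$ letter by letter:
$$t_{m+1}=f(t_1\cdots t_m)\qquad(0\le m<h).$$
Then $f$ agrees with every prediction of $t$, which contradicts $(*)$.

(ii) A core node without an inverter already has its largest possible payoff. A core node with an inverter would earn 0 from $a$, since $Z$ does not move and $a$ is unavailable in $B''$. So no core node deviates. A gate in a set $B'$ would therefore earn 0 by switching. A gate in a set $B''$ earns $2r$ and would earn $r$ by switching. So no gate deviates either. ∎

*Proof of Theorem 6.* Take $Q_a,Q_b,Q_c$ and the gadget $T(Q_a)$. By Lemma 9(i), no joint strategy is stable. All indegrees are at most $3r\le d$.

It remains to pad the indegrees. For each colour $x$, add a set $P_x$ of $d$ new nodes whose only colour is $x$. Every node, old or new, lacks some colour $x$. Give it edges from distinct nodes of $P_x$ until its indegree is $d$. These edges never contribute to a payoff, and the new nodes cannot deviate. ∎

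The exponential size is unavoidable. This follows from the sampling argument of [6], which we include for completeness.

**Proposition 10.** *A coordination game with $l$ colours on an unweighted graph with $n$ nodes and indegrees at most $d$ has a joint strategy with all regrets at most $\sqrt{2d\ln(3nl)}$. Hence a three-colour game of this kind in which regret $\lfloor d/3\rfloor$ is unavoidable has $2^{\Omega(d)}$ nodes.*

*Proof.* Sample a joint strategy from a mixed Nash equilibrium, and put $\delta=\sqrt{(d/2)\ln(3nl)}$. Fix a node $i$ and a colour $x$. By Hoeffding's inequality, the number of neighbours of $i$ picking $x$ differs from its mean by more than $\delta$ with probability at most $2/(3nl)$. So in some sample all these numbers are within $\delta$ of their means. Each node's sampled colour maximises the mean among its available colours, so its regret is at most $2\delta$. For $l=3$, an unavoidable regret of $r$ therefore requires $9n\ge e^{r^2/(2d)}$. ∎

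Finally, we use the switch $Z$ to show that beating Corollary 4 is hard even in games with a strong equilibrium.

**Theorem 11.** *Fix $d\ge3$. For three-colour coordination games on unweighted graphs with all indegrees equal to $d$, it is NP-hard to distinguish between the following cases.*

- *The game has a strong equilibrium.*
- *Every joint strategy has a node of regret at least $\lfloor d/3\rfloor$.*

*Proof.* It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be coloured with two colours so that no hyperedge is monochromatic [9]. Let $H$ be such a hypergraph. Start with $Q_a,Q_b,Q_c$. For each vertex $u$, add a set $X_u$ of $2r-1$ nodes with colours $\{a,b\}$ and no neighbours.

A ***test*** consists of a hyperedge $\{u,v,w\}$, listed in a fixed order, subsets $Y_u\subseteq X_u$, $Y_v\subseteq X_v$, $Y_w\subseteq X_w$ of size $r$, and a colour $x\in\{a,b\}$. Let $y$ be the other colour of $\{a,b\}$. For each test add:

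- a set $A$ of $r$ new $(x,c)$-gates on $Y_u\cup Y_v$;
- a set $A'$ of $r$ new $(x,c)$-gates on $Y_v\cup Y_w$;
- a set $Z$ of $r$ new $(x,y)$-gates on $A\cup A'$;
- a copy of $T(Z)$ in which $x,c,y$ play the roles of $a,b,c$, respectively.

The last item is well defined because $c$ is unavailable in $Z$. Pad the indegrees as in Theorem 6. For fixed $d$, the game has size linear in that of $H$.

Suppose $H$ is not two-colourable, and let $s$ be stable. Colour each vertex $u$ by the majority colour of $X_u$. Some hyperedge is monochromatic, say of colour $x$. So there is a test with colour $x$ in which all of $Y_u\cup Y_v\cup Y_w$ picks $x$. By Lemma 7 its sets $A$ and $A'$ pick $x$, and then so does $Z$. This contradicts Lemma 9(i).

Suppose now that $H$ has a proper two-colouring. Let all of $X_u$ pick the colour of $u$. In each test, let a gate of $A\cup A'$ pick $x$ if all its $2r$ inputs do, and $c$ otherwise. Let $Z$ pick $y$, and colour $T(Z)$ as in Lemma 9(ii). We show that no node belongs to a profitably deviating coalition.

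Nodes with one colour cannot deviate, and the nodes of the sets $X_u$ always earn 0. So the inputs of the gates in $A\cup A'$ stay fixed. Exactly $0$, $r$ or $2r$ inputs of such a gate pick $x$, so it cannot gain. Since the hyperedge is not monochromatic, at least one of $A,A'$ picks $c$. Hence a gate of $Z$ earns $r$ and would earn at most $r$ by switching. Lemma 9(ii) covers the remaining nodes. ∎

**Corollary 12.** *(i) Fix integers $d,k\ge0$. Consider the problem of deciding whether a coordination game on an unweighted graph with indegrees at most $d$ has a joint strategy with all regrets at most $k$. The answer is always yes if $k\ge\lfloor d/3\rfloor$, and the problem is NP-complete otherwise.*

*(ii) For each fixed rational $0\le\varepsilon<1/3$, deciding whether a coordination game on an unweighted graph has an $\varepsilon$-Nash equilibrium is NP-complete.*

*Proof.* Regrets are computable in polynomial time, so both problems are in NP. Part (i) follows from Corollary 4 and Theorem 11. Part (ii) follows from Theorem 11 with $d=3$. ∎

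## 6 Local search

The algorithm of Theorem 3 assigns colours freely. We now start from an arbitrary joint strategy and allow only profitable deviations. One schedule works for all graphs and all bounds on the size of a coalition.

**Theorem 13.** *Let $1\le k\le n$. From every joint strategy of a coordination game, a $(\frac12,k)$-equilibrium can be reached by at most $\sum_i|C(i)|$ profitable deviations, each by at most $k$ nodes. For $k=1$ and $k=n$ these deviations can be computed in polynomial time. In particular, every coordination game has a $\frac12$-strong equilibrium.*

*Proof.* For a colour $x$, call a non-empty set $K$ of at most $k$ nodes an ***$x$-move*** at $s$ if every $i\in K$ satisfies
$$x\in C(i)\setminus\{s_i\}\qquad\text{and}\qquad p_i(s)\le W_i/2<w_i(K\cup V_x(s)).$$
Switching such a set to $x$ is a profitable deviation.

Run one stage for each colour, in any order. In stage $x$, perform $x$-moves until none is left. Node $i$ moves at most once in stage $x$, and only if $x\in C(i)$. This gives the bound on the number of deviations.

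Let $s$ be the final joint strategy, and suppose it is not a $(\frac12,k)$-equilibrium. By Lemma 2, some coalition $K$ of at most $k$ nodes can switch to a single colour $x$ so that, with $D=K\cup V_x(s)$,
$$w_i(D)-p_i(s)>W_i/2\qquad\text{for all }i\in K.\tag{1}$$
Let $t$ be the joint strategy at the end of stage $x$. No node switches to $x$ after $t$. Hence every node of $V_x(s)$ has colour $x$ from $t$ onwards.

We claim that the sequence contains a joint strategy $u$, equal to $t$ or later, such that no member of $K$ moves after $u$ and some $i\in K$ has $p_i(u)>W_i/2$. There are two cases.

- Some member of $K$ moves after $t$. Let $u$ be the result of the last deviation involving a member of $K$. That member has just taken part in a move, so it earns more than half of its incoming weight.
- No member of $K$ moves after $t$. Take $u=t$. Each $i\in K$ has $t_i=s_i\ne x$, and (1) gives $w_i(K\cup V_x(t))\ge w_i(D)>W_i/2$. Since $K$ is not an $x$-move at $t$, some $i\in K$ has $p_i(t)>W_i/2$.

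Fix such $u$ and $i$. Every node of $D$, including $i$, has the same colour in $u$ as in $s$. So between $u$ and $s$, node $i$ can lose only weight that comes from outside $D$. Therefore
$$p_i(s)\ge p_i(u)-\bigl(W_i-w_i(D)\bigr)>w_i(D)-W_i/2,$$
which contradicts (1).

For $k=1$, an $x$-move is found by inspecting each node. For $k=n$, start with the set $K$ of all nodes $i$ such that $x\in C(i)\setminus\{s_i\}$ and $p_i(s)\le W_i/2$, where $s$ is now the current joint strategy. Repeatedly delete a node with $w_i(K\cup V_x(s))\le W_i/2$. No member of an $x$-move is ever deleted, and the remaining set is an $x$-move unless it is empty. ∎

The constant $1/2$ is optimal, even in games that have a strong equilibrium.

**Theorem 14.** *There is a three-colour coordination game on an unweighted graph with nine nodes, all of indegree two, with the following properties. It has a strong equilibrium. It also has a joint strategy from which every sequence of profitable deviations, unilateral or coalitional, leaves some node $i$ with regret $W_i/2$.*

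*Proof.* The colours are the elements of $\mathbb Z_3$. The nodes are the pairs $(j,x)\in\mathbb Z_3^2$, and we call $j$ the ***layer***. Node $(j,x)$ has the colours $x+1$ and $x-1$, and the neighbours $(j-1,x+1)$ and $(j-1,x-1)$. We say that it has ***sign*** $\tau\in\{+1,-1\}$ when it picks $x+\tau$.

Colour $x+\tau$ is unavailable to $(j-1,x+\tau)$. The other neighbour picks it exactly when its sign is $-\tau$, since $x-2\tau=x+\tau$ in $\mathbb Z_3$. Hence:

$(**)$ sign $\tau$ earns $(j,x)$ a payoff of 1 if $(j-1,x-\tau)$ has sign $-\tau$, and 0 otherwise.

In particular, a node can improve on its own exactly when both its neighbours have its sign. Its regret is then 1, which is half of its indegree.

To obtain a strong equilibrium, let all nodes $(j,1)$ and $(j,2)$ pick colour 0, and colour the others arbitrarily. The former earn the maximum payoff 1 and never deviate. They include all neighbours of the nodes $(j,0)$, which therefore cannot gain either.

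Call a joint strategy a ***wave of type $(j,\sigma)$*** if:

- all nodes of layer $j-1=j+2$ have sign $\sigma$;
- at least one node of layer $j$ has sign $\sigma$;
- any node of layer $j+1$ with sign $\sigma$ has two neighbours of sign $-\sigma$.

For instance, giving sign $\sigma$ to layers $j-1$ and $j$ and sign $-\sigma$ to layer $j+1$ produces a wave. Every wave has a node of regret 1 in layer $j$. It remains to show that profitable deviations lead from waves to waves.

*Single nodes.* In a wave, $(j+1,x)$ can have sign $\sigma$ only if $(j,x)$ is the sole node of sign $\sigma$ in layer $j$. So at most one node of layer $j+1$ has sign $\sigma$, and no node of layer $j+2$ can improve.

A node of layer $j+1$ can improve only by moving from $-\sigma$ to $\sigma$, when both its neighbours have sign $-\sigma$. This preserves the three conditions.

A node of layer $j$ can improve only by moving from $\sigma$ to $-\sigma$. This preserves the conditions unless it was the last node of sign $\sigma$ in its layer. In that case all of layer $j$ now has sign $-\sigma$, so do at least two nodes of layer $j+1$, and all of layer $j+2$ has sign $\sigma$. This is a wave of type $(j+1,-\sigma)$.

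*Coalitions.* Let $K$ deviate profitably from a wave $s$ of type $(j,\sigma)$ to $s'$. Every member earns 0 in $s$ and 1 in $s'$. The nodes of sign $-\sigma$ in layer $j$ and of sign $\sigma$ in layer $j+1$ earn 1 in $s$, so they are outside $K$.

Let the members move one at a time: first those in layer $j$, then those in layer $j+1$, then those in layer $j+2$. We show that each move is an improvement, so that $s'$ is a wave. Members in layer $j$ have sign $\sigma$, as do both their neighbours, so their moves are improvements.

Let $(m,x)$ be a member in one of the other layers, with sign $\tau$ in $s$. Then $(m,\tau)$ is $(j+1,-\sigma)$ or $(j+2,\sigma)$. When its turn comes, layer $m-1$ already agrees with $s'$. By $(**)$, its neighbour $(m-1,x+\tau)$ has sign $\tau$ in $s'$, and its neighbour $(m-1,x-\tau)$ has sign $\tau$ in $s$. The latter is one of the nodes just shown to be outside $K$. So both neighbours have sign $\tau$ at that moment, and the move is an improvement. ∎

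This game is neither weakly acyclic nor c-weakly acyclic. Thus on unweighted graphs, indegree at most two guarantees a Nash equilibrium (Corollary 4), but not the convergence conjectured in [12].

## 7 Conclusions

For coordination games without bonuses on arbitrary directed graphs, the smallest regret that can always be achieved is a third of the incoming weight. The smallest that local search can always reach is a half. On unweighted graphs of indegree $d$ the first threshold is exactly $\lfloor d/3\rfloor$. So spreading a player's dependence evenly over many neighbours does not help in the worst case, although the extremal three-colour games must be exponentially large in $d$.

We leave two questions open. The first is the least $\varepsilon$ for which an $\varepsilon$-strong equilibrium always exists, when it need not be reachable. Example 1 and Theorem 13 place it between $1/3$ and $1/2$. The second concerns local search on unweighted graphs in which all indegrees are large. Theorems 6 and 13 place its threshold between $\lfloor d/3\rfloor$ and $\lfloor d/2\rfloor$, and Theorem 14 does not cover this case.

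## References

[1] R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *Journal of Combinatorial Theory, Series A*, 43, 1986.

[2] E. Anshelevich and S. Sekar. Approximate equilibrium and incentivizing social coordination. In *Proc. AAAI*, 2014. arXiv:1404.4718.

[3] K. R. Apt, B. de Keijzer, M. Rahn, G. Schäfer and S. Simon. Coordination games on graphs. *International Journal of Game Theory*, 46, 2017. arXiv:1501.07388.

[4] K. R. Apt, S. Simon and D. Wojtczak. Coordination games on directed graphs. In *Proc. TARK*, 2015. arXiv:1606.07517.

[5] K. R. Apt, S. Simon and D. Wojtczak. Coordination games on weighted directed graphs. *Mathematics of Operations Research*, 47, 2022. arXiv:1910.02693.

[6] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38, 2013.

[7] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Tight inapproximability for graphical games. In *Proc. AAAI*, 2023. arXiv:2209.15151.

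[8] P. W. Goldberg and M. J. Katzman. PPAD-complete pure approximate Nash equilibria in Lipschitz games. arXiv:2207.09962, 2022.

[9] L. Lovász. Coverings and colorings of hypergraphs. In *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[10] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

[11] M. Rahn and G. Schäfer. Efficient equilibria in polymatrix coordination games. In *Proc. MFCS*, 2015. arXiv:1504.07518.

[12] S. Simon and D. Wojtczak. Efficient local search in coordination games on graphs. In *Proc. IJCAI*, 2016. arXiv:1604.04809.

[13] C. Thomassen. Even cycles in directed graphs. *European Journal of Combinatorics*, 6:85–89, 1985.

[14] H. P. Young. The evolution of conventions. *Econometrica*, 61, 1993.
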